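# VECTOR QUANTILE CURVES WITHOUT CROSSING: A DELTA METHOD FOR BRENIER'S REARRANGEMENT WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimated quantile curve of a vector outcome can be made monotone by sampling from it and taking the optimal transport map to the resulting distribution. In dimension one, Chernozhukov, Fernández-Val and Galichon differentiated this rearrangement and derived its limit theory. In higher dimensions the rearranged curve can jump, and its best uniform Hölder exponent of mean-square stability is 1/3. We show that a first-order theory exists nevertheless, in every dimension, when the reference distribution is uniform on a bounded convex set. First, on the set of interior points where the potential of one rearranged curve is pinched between two paraboloids, its mean-square distance to any other rearranged curve is at most a constant times the Wasserstein distance between their distributions. If the first distribution is absolutely continuous, such sets exhaust the domain up to a null set. Second, at every square-integrable curve with an absolutely continuous distribution, monotone or not, rearrangement is Hadamard differentiable in mean square on these sets, and hence in measure. The derivative is a conditional expectation followed by a Helmholtz projection weighted by the Hessian measure of the potential. Limit distributions and bootstrap validity follow. Examples show that neither absolute continuity nor the exceptional set can be omitted.

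## 1. Introduction

Linear vector quantile regression gives a concrete instance of the problem. Let $Y$ be a response in $\mathbb R^d$, and let $U$ be uniform on a bounded convex set $\mathcal U\subset\mathbb R^d$, such as the unit cube. The conditional quantile curve of $Y$ is the gradient of a convex function that carries $U$ to the conditional distribution of $Y$ [5, 7]. Suppose that at a given regressor value $x$ we approximate it by $Q(u)=B(u)'x$, and estimate the approximation by $\widehat Q(u)=\widehat B(u)'x$. The estimate need not be the gradient of a convex function. Following Chernozhukov, Fernández-Val and Galichon [6], we distinguish two situations:

(1) (Monotonically correct case.) $Q$ is the gradient of a convex function, and only sampling error spoils this property.

(2) (Monotonically incorrect case.) $Q$ itself is not such a gradient. For instance, it may fold $\mathcal U$ over itself.

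In both cases one can draw $\widehat Q(U)$ and report its vector quantile curve $\widehat Q^*$. This is the monotone factor in Brenier's polar factorization [1]. Rosenberg, Vedula, Romano and Bronstein [19] proposed it as the multivariate remedy for crossing. For $d=1$ it is the rearrangement of [6], where the map $Q\mapsto Q^*$ is differentiated, for smooth $Q$ and away from critical values, and the delta method is then applied.

This paper develops the corresponding theory for $d\ge2$. There is no formula for $Q^*$, and regularity theory does not apply. A fold makes the density of $Q(U)$ unbounded, and a non-convex range can make $Q^*$ discontinuous.

To describe the results, write $Q^*=\nabla\phi$. Let $\mathcal U_\Lambda$ be the set of points, at distance at least $1/\Lambda$ from the boundary, near which $\phi$ lies between tangent paraboloids of openings $1/\Lambda$ and $\Lambda$. Our first result is that, for arbitrary square-integrable curves,

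$$\int_{\mathcal U_\Lambda}|\widehat Q^*-Q^*|^2du\le C(\mathcal U,\Lambda)\int_{\mathcal U}|\widehat Q-Q|^2du. \tag{1.1}$$

If $Q(U)$ has a density, the sets $\mathcal U_\Lambda$ increase to a set of full measure. Our second result is that, under this condition alone, $Q\mapsto Q^*$ has a linear Hadamard derivative $h\mapsto D_h$ on each of these sets. Consequently

$$\sqrt n(\widehat Q-Q)\Rightarrow G\ \text{ in }L^2(\mathcal U)\quad\text{implies}\quad\sqrt n(\widehat Q^*-Q^*)\Rightarrow D_G\ \text{ in every }L^2(\mathcal U_\Lambda). \tag{1.2}$$

The density may be unbounded and discontinuous, and its support may have any shape. In case (1), $D_G=G$ when $G$ is a gradient field. Every field is a gradient when $d=1$, which explains the first-order equivalence found in [6]. For $d\ge2$ rearrangement generally changes the limit.

Brenier [1] observed that the Helmholtz decomposition is the formal linearization of the polar factorization at the identity. Loeper [14] obtained a priori bounds from the linearized Monge–Ampère equation. Differentiability of the map has been proved for positive Hölder or smoother densities on smooth uniformly convex supports [4, 10]; see also [11], under two-sided Hessian bounds. In dimension one, directional derivatives at rough curves go back to Mossino and Temam [17].

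Inequality (1.1) is known when the potential is uniformly convex and has a Lipschitz gradient everywhere [15], building on [9]. Without regularity, the *potentials* were recently shown to be Lipschitz in the Wasserstein distance [13, 20], whereas the sharp uniform exponent for the *maps* is $1/3$ [18, 24]. To our knowledge, neither a Lipschitz bound nor a strong derivative was known for the map at a general absolutely continuous target.

The proof combines two known tools. One is a Bochner identity, the infinitesimal form of McCann's displacement convexity [16]; see [11, 12] for related identities. The other is the use of touching paraboloids and stopping times, as in [3]. The new step is to weight the Bochner identity by the gap between the potential and a uniformly convex minorant. This controls the linearized flow in regions where nothing is known about the Hessian.

As in [6], the results concern the operator, so they apply to any estimator that satisfies the premise of (1.2). We fix the regressor value and treat only uniform reference distributions. We do not claim uniform convergence in $u$.

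## 2. Vector Quantile Curves: Analytical and Empirical Properties

Throughout, $\mathcal U\subset\mathbb R^d$ is open, bounded and convex, scaled to have volume one. We write $L^2=L^2(\mathcal U;\mathbb R^d)$, with norm $\|\cdot\|$, and $M[a,b]=a'Mb$.

For $Q\in L^2$, let $\nu$ be the distribution of $Q(U)$. By Brenier's theorem there is a convex function $\phi$ on $\mathcal U$, unique up to a constant, such that $\nabla\phi(U)\sim\nu$. The *rearrangement* of $Q$ is $Q^*=\nabla\phi$. We call $Q$ *nondegenerate* if $\nu$ has a Lebesgue density $p$.

### 2.1. Basic Analytical Properties

The distributional Hessian of $\phi$ is a positive semidefinite matrix measure. We write its Lebesgue decomposition as $\mathbf H=H\,du+\mathbf H^s$.

For $\Lambda\ge1$, the *regular set* $\mathcal U_\Lambda$ consists of the points $u\in\mathcal U$ with $\operatorname{dist}(u,\partial\mathcal U)\ge1/\Lambda$ at which $\phi$ is differentiable and

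$$\Lambda^{-1}|z-u|^2\le\phi(z)-\phi(u)-Q^*(u)\cdot(z-u)\le\Lambda|z-u|^2\quad\text{for }|z-u|<1/\Lambda. \tag{2.1}$$

For a direction $h\in L^2$, put

$$\bar h(u)=E[h(U)\mid Q(U)=y]\big|_{y=Q^*(u)}.$$

Then $\|\bar h\|\le\|h\|$.

**Proposition 1** (Regular sets).

1. *The sets $\mathcal U_\Lambda$ are compact and increase with $\Lambda$, and $\mathbf H^s(\mathcal U_\Lambda)=0$.*
2. *If $Q$ is nondegenerate, then $p(Q^*)\det H=1$ a.e., and $|\mathcal U\setminus\mathcal U_\Lambda|\to0$ as $\Lambda\to\infty$.*
3. *If moreover $p\le M$ and $p$ vanishes outside $B(0,R)$, then $|\mathcal U\setminus\mathcal U_\Lambda|\le C(\mathcal U,M,R)/\Lambda$.*
4. *A locally Lipschitz $Q\in L^2$ with $\det\nabla Q\ne0$ a.e. is nondegenerate. For a.e. $u$,*
$$\bar h(u)=\frac{\sum_kh(u_k)/|\det\nabla Q(u_k)|}{\sum_k1/|\det\nabla Q(u_k)|},$$
*where the $u_k$ are the solutions of $Q(u_k)=Q^*(u)$.*

### 2.2. Functional Derivatives

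We begin with the Lipschitz bound, which does not require nondegeneracy. Here $W_2$ is the quadratic Wasserstein distance.

**Proposition 2** (Lipschitz bound on regular sets). *There is a constant $C$, depending only on $\mathcal U$ and $\Lambda$, such that for all $Q,\widetilde Q\in L^2$, with distributions $\nu,\widetilde\nu$,*

$$\|\widetilde Q^*-Q^*\|_{L^2(\mathcal U_\Lambda)}\le C\,W_2(\nu,\widetilde\nu)\le C\|\widetilde Q-Q\|,$$

*where $\mathcal U_\Lambda$ is the regular set of $Q$.*

The set $\mathcal U_\Lambda$ does not depend on $\widetilde\nu$, which may be discrete. Thus, at an absolutely continuous target, the failure of Lipschitz stability is confined to a fixed set of arbitrarily small measure. By Proposition 1(3), the constant needed for an exceptional set of given measure is uniform over targets with given bounds on the density and the support.

Now let $Q$ be nondegenerate. Let $\mathcal H$ be the Hilbert space of Borel vector fields on $\mathcal U$, modulo null fields, with inner product

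$$\langle\xi,\chi\rangle_{\mathcal H}=\int d\mathbf H[\xi,\chi].$$

Smooth compactly supported fields are dense in $\mathcal H$. Since $H>0$ a.e., each element of $\mathcal H$ determines a field Lebesgue-a.e. Conversely, a field defined Lebesgue-a.e. with $\int H[\xi,\xi]du<\infty$ is regarded as an element of $\mathcal H$ by setting it to zero on a null set that carries $\mathbf H^s$.

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the orthogonal complement of

$$\mathcal Z=\{Z\in C_c^\infty(\mathcal U;\mathbb R^d):\operatorname{div}Z=0\}.$$

**Proposition 3** (Hadamard derivative of $Q^*$ with respect to $Q$). *Let $Q\in L^2$ be nondegenerate.*

1. *If $\xi\in L^2$ vanishes outside $\mathcal U_\Lambda$, then $\|\Pi\xi\|\le C(\mathcal U,\Lambda)\|\xi\|$. Hence for each $h\in L^2$ the identities*
$$\int\xi\cdot D_h\,du=\int\Pi\xi\cdot\bar h\,du, \tag{2.2}$$
*for all such $\xi$ and all $\Lambda$, define a field $D_h$ a.e. The map $h\mapsto D_h$ is linear and bounded from $L^2$ to each $L^2(\mathcal U_\Lambda)$. If $\int H^{-1}[\bar h,\bar h]du<\infty$, then*
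$$D_h=H\,\Pi(H^{-1}\bar h). \tag{2.3}$$

2. *Whenever $t\to0$ and $h_t\to h$ in $L^2$,*
$$\frac{(Q+th_t)^*-Q^*}{t}\to D_h$$
*in $L^2(\mathcal U_\Lambda)$ for every $\Lambda$, and therefore in measure on $\mathcal U$.*

The derivative first averages $h$ over the branches of $Q$ and then projects. The singular part of the Hessian enters the projection, so jumps of $Q^*$ affect the derivative at regular points. For $d=1$ we have $\mathcal Z=\{0\}$ and $D_h=\bar h$, and Proposition 1(4) gives the formula of [6].

**Corollary 1** (Monotonically correct case). *Let $Q=Q^*$ be nondegenerate. If $h\in L^2$ is a gradient, then $D_h=h$. If $h$ is not a gradient and $\int H^{-1}[h,h]du<\infty$, then*

$$\int H^{-1}[D_h,D_h]\,du<\int H^{-1}[h,h]\,du.$$

Thus a first-order error that is finite in this weighted norm is either left unchanged or strictly reduced.

### 2.3. Empirical Properties of $\widehat Q^*$

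Let $L^0$ be the space of measurable fields with the metric $\int\min\{|f-g|,1\}du$, which metrizes convergence in measure.

**Proposition 4** (Limit distribution and bootstrap). *Let $Q\in L^2$ be nondegenerate, and suppose that $a_n(\widehat Q-Q)\Rightarrow G$ in $L^2$, where $a_n\to\infty$. Then, in each $L^2(\mathcal U_\Lambda)$ and in $L^0$,*

$$a_n(\widehat Q^*-Q^*)=D_{a_n(\widehat Q-Q)}+o_P(1)\Rightarrow D_G.$$

*The limit is Gaussian if $G$ is. Suppose also that $\widehat Q_b$ is a bootstrap curve such that the conditional law of $a_n(\widehat Q_b-\widehat Q)$ in $L^2$ converges weakly in probability to the law of $G$. Then the conditional law of $a_n(\widehat Q_b^*-\widehat Q^*)$ converges weakly in probability to the law of $D_G$, in the same spaces.*

A statistic that is continuous on $L^0$, such as a truncated integrated squared error, can therefore be bootstrapped without knowledge of $\mathcal U_\Lambda$ or $\mathbf H$.

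## 3. Theory of Vector Probability Curves

The multivariate counterpart of the rearranged distribution function is the vector rank map [7]

$$F_Q=\nabla\psi,\qquad\psi(y)=\sup_{u\in\mathcal U}\{u\cdot y-\phi(u)\}.$$

It is defined Lebesgue-a.e. on $\mathbb R^d$ for every $Q\in L^2$. For $\mathcal U=(0,1)$ it equals $\int_0^11\{Q(u)\le y\}du$.

**Proposition 5** (Hadamard derivative of $F_Q$). *Let $Q\in L^2$ be nondegenerate. Whenever $t\to0$ and $h_t\to h$ in $L^2$,*

$$\frac{F_{Q+th_t}-F_Q}{t}\to-(H^{-1}D_h)\circ F_Q\quad\text{in }\nu\text{-measure}.$$

*Under the hypotheses of Proposition 4, $a_n(F_{\widehat Q}-F_Q)\Rightarrow-(H^{-1}D_G)\circ F_Q$ in $L^0(\nu)$.*

For $d=1$ and $Q$ as in Proposition 1(4), this derivative is $-\sum_kh(u_k)/|Q'(u_k)|$, again in agreement with [6].

## 4. Illustrative Examples

**A fold.** On $\mathcal U=(0,1)^2$ let $Q(u)=(|2u_1-1|,u_2)$. Then $Q^*(u)=u$, and $\bar h(u)$ is the average of $h$ at the two points $((1\pm u_1)/2,u_2)$. The derivative $D_h$ is the gradient part of $\bar h$ in the classical Helmholtz decomposition.

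**A jump: the exceptional set is needed.** Let $\mathcal U$ be the centered disc of area one, and let $Q(u)=u+\operatorname{sign}(u_1)e_1$. This curve is nondegenerate and monotonically correct. If $R_t$ is the rotation by the angle $t$, then $(R_tQ-Q)/t$ converges uniformly, and

$$(R_tQ)^*(u)=u+\operatorname{sign}(u\cdot R_te_1)R_te_1.$$

As $t\downarrow0$, the difference quotient converges a.e. to $\operatorname{sign}(u_1)e_2$. However, it has size about $2/t$ on a double wedge of area $t/\pi$. It is therefore unbounded in $L^2(\mathcal U)$ and does not converge in $L^1(\mathcal U)$.

**A degenerate curve: absolute continuity cannot be omitted.** On $\mathcal U=(0,1)\times(-\frac12,\frac12)$ let $Q(u)=(u_1,0)=Q^*(u)$. For large $k\in\pi\mathbb N$, put

$$\phi_k(u)=\tfrac12u_1^2+k^{-3}\big(\tfrac12u_2^2+u_2\cos ku_1\big).$$

Its Hessian has positive diagonal entries and determinant at least $k^{-3}/2-k^{-4}$, so $\phi_k$ is convex. Let $(Y_1,Y_2)=\nabla\phi_k(U)$. Then $|Y_2|\le2k^{-3}$.

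For fixed $u_2$, the map $u_1\mapsto u_1-k^{-2}u_2\sin ku_1$ is an increasing bijection of $(0,1)$, with inverse $y+k^{-2}u_2\sin ky+O(k^{-3})$. Averaging over $u_2$ gives $P(Y_1\le y)=y+O(k^{-3})$, uniformly on $[0,1]$.

Let the first coordinate of $Q_k(u)$ be the $u_1$-quantile of $Y_1$. Let the second be the conditional $(u_2+\frac12)$-quantile of $Y_2$ given that value of $Y_1$. Then $\|Q_k-Q\|_\infty=O(k^{-3})$ and $Q_k^*=\nabla\phi_k$, while

$$|Q_k^*-Q^*|\ge k^{-2}|u_2\sin ku_1|.$$

With $t=k^{-5/2}$, the directions $(Q_k-Q)/t$ tend to zero uniformly, but $|Q_k^*-Q^*|/t\to\infty$ in measure. This cannot happen for $d=1$, where rearrangement is a contraction.

## Appendix A. Proofs

We use four known facts. Open convex sets $\mathcal U_n\subset\mathcal U$ are said to *exhaust* $\mathcal U$ if every compact subset of $\mathcal U$ eventually lies in $\mathcal U_n$.

**(F1)** A convex function has a second-order expansion a.e., with Hessian $H$ (Alexandrov). If its gradient carries $U$ to a density $p$, then $p(\nabla\phi)\det H=1$ a.e. [16].

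**(F2)** If the gradients of convex functions converge in distributions to the gradient of a convex function, then the functions converge locally uniformly after constants are added. If the limit is $C^1$, the subgradients converge locally uniformly too.

**(F3)** Suppose that $\mathcal U_n$ exhaust $\mathcal U$ and $\nu_n\to\nu$ weakly. Then the suitably normalized potentials from the uniform law on $\mathcal U_n$ to $\nu_n$ converge to $\phi$ locally uniformly. Their gradients converge a.e. and in $L^2_{\rm loc}$. This is the stability of optimal plans [23, Chapter 5], combined with convexity.

**(F4)** Between smooth positive densities on the closures of smooth bounded uniformly convex domains, the Brenier map is a smooth diffeomorphism up to the boundary [2, 21]. If the target density $p_s(y)$ is jointly smooth in $(s,y)$, the map is continuously differentiable in $s$ with values in $C^1$ [10, Theorem 1.1].

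We fix a smooth even probability density $\eta$ with compact support in the open unit ball, and put $\eta_r=r^{-d}\eta(\cdot/r)$.

### A.1. Proof of Proposition 1

Condition (2.1) weakens as $\Lambda$ grows, and it passes to limits in $u$. Testing $\Delta\phi$ against a cutoff function gives $\operatorname{tr}\mathbf H(B(u,r))\le C\Lambda r^d$ for $u\in\mathcal U_\Lambda$ and small $r$. Hence $\mathbf H$ is absolutely continuous on $\mathcal U_\Lambda$, which proves claim 1.

By (F1), at a.e. point $\phi$ has a second-order expansion with $H>0$. Every such point lies in some $\mathcal U_\Lambda$, which proves claim 2. Claim 4 is the area formula.

For claim 3, let $f$ be a Lipschitz convex function on $\mathbb R^d$. Suppose that $f$ is differentiable at $x$ and that $\Delta f(B(x,r))\le Lr^d$ for all $r\le2$. Let $b\ge0$ be $f$ minus its tangent function at $x$. The spherical mean of $b$ has derivative $\Delta f(B(x,r))/|\partial B(x,r)|\le CLr$. Integration and the sub-mean-value inequality give $b(z)\le CL|z-x|^2$ for $|z-x|\le1$. If $L$ exceeds the Lipschitz constant, this holds for all $z$. By the weak-type maximal inequality, the hypothesis on $x$ fails on a subset of measure at most $C/L$ of any fixed ball.

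Applied to an $R$-Lipschitz convex extension of $\phi$, this gives the upper bound in (2.1). Applied to $\psi$ at $y=Q^*(u)$, it gives the lower bound by conjugation. The points $u$ excluded in this second step have measure at most $CM/L$. Take $L$ to be a small multiple of $\Lambda$, and note that the boundary layer has measure at most $C/\Lambda$. ∎

### A.2. The linearized problem

A *smooth potential* is a function $\varphi\in C^\infty(\overline{\mathcal U'})$ with $\nabla^2\varphi>0$, on a smooth convex domain $\mathcal U'\subset\mathcal U$. Put

$$\|\xi\|_\varphi^2=\int_{\mathcal U'}\nabla^2\varphi[\xi,\xi]\,du.$$

Let $J=J_\varphi$ be the orthogonal projection, for this norm, onto the fields $(\nabla^2\varphi)^{-1}\nabla\zeta$ with $\zeta\in W^{1,2}(\mathcal U')$.

For $\xi\in C_c^\infty(\mathcal U';\mathbb R^d)$, the field $j=J\xi$ comes from a uniformly elliptic Neumann problem. It is smooth up to the boundary, is tangent to the boundary, and satisfies $\operatorname{div}j=\operatorname{div}\xi$. We extend $j$ by zero, so that this identity holds in distributions on $\mathbb R^d$. If $\operatorname{div}\xi=0$, then $J\xi=0$.

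**Lemma 1** (Weighted Bochner inequality). *Let $\xi\in C_c^\infty(\mathcal U';\mathbb R^d)$ and $j=J\xi$. For every nonnegative $\omega\in C^2(\overline{\mathcal U'})$,*

$$-\int\nabla^2\omega[j,j]\le2\|j\|\,\|\omega\,\nabla\operatorname{div}\xi\|. \tag{A.1}$$

*In particular,*

$$\|J\xi\|\le(\operatorname{diam}\mathcal U)^2\,\|\nabla\operatorname{div}\xi\|. \tag{A.2}$$

*Proof.* Put $f=\operatorname{div}\xi$. Let $\mathbf n$ be the outer normal and $\mathrm{II}\ge0$ the second fundamental form of $\partial\mathcal U'$. On the boundary $j\cdot\mathbf n=0$, and hence $\mathbf n\cdot(j\cdot\nabla)j=-\mathrm{II}[j,j]$. Two integrations by parts give

$$\int\nabla^2\omega[j,j]=\int\omega\big\{f^2+2j\cdot\nabla f+\operatorname{tr}((\nabla j)^2)\big\}+\int_{\partial\mathcal U'}\omega\,\mathrm{II}[j,j].$$

Write $j=(\nabla^2\varphi)^{-1}\nabla\zeta$ and $\zeta=g\circ\nabla\varphi$. Then $j=\nabla g\circ\nabla\varphi$, so $\nabla j$ is the product of a symmetric matrix and a positive definite one. Its eigenvalues are real, and therefore $\operatorname{tr}((\nabla j)^2)\ge0$. This proves (A.1). For (A.2), take $\omega(z)=(\operatorname{diam}\mathcal U)^2-|z-z_0|^2$ with $z_0\in\mathcal U$. ∎

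A *test field* for a ball $B$ of radius $r_B$ is a field $\xi_B\in C_c^\infty(B;\mathbb R^d)$ with $\|\xi_B\|_\infty+r_B^2\|\nabla^2\xi_B\|_\infty\le1$. For a finite family $\mathcal B$ of disjoint balls, define the seminorms

$$[f]_B=\sup_{\xi_B}\frac1{|B|}\int\xi_B\cdot f,\qquad[f]_{\mathcal B}^2=\sum_{B\in\mathcal B}|B|\,[f]_B^2.$$

Then $[f]_{\mathcal B}\le\|f\|_{L^2(\cup B)}$. Also, $[f]_{\mathcal B}$ is the supremum of $\int\xi\cdot f$ over the fields

$$\xi=\sum_{B\in\mathcal B}a_B\xi_B,\qquad\sum_{B\in\mathcal B}a_B^2|B|\le1. \tag{A.3}$$

Call $B(u,r)$ *$A$-admissible* for $\varphi$ if $B(u,2r)\subset\mathcal U'$ and some affine function $\ell$ satisfies

$$\varphi\ge\ell+A^{-1}|\cdot-u|^2\ \text{ on }\mathcal U',\qquad\varphi\le\ell+Ar^2\ \text{ on }B(u,2r).$$

**Lemma 2** (Flux bound). *If the balls of $\mathcal B$ are $A$-admissible for $\varphi$, then $\int_B\Delta\varphi\le C|B|$ for each of them, and every field (A.3) satisfies*

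$$\|\xi\|_\varphi+\|J\xi\|\le C.$$

*Here $C$ depends only on $d$ and $A$.*

*Proof.* Since $0\le\varphi-\ell_B\le Ar_B^2$ on the doubled ball, testing against a cutoff gives the first claim. Therefore $\|J\xi\|_\varphi\le\|\xi\|_\varphi\le C$.

Let $u_B$ be the center of $B$, and set

$$\underline\varphi=\max_{B\in\mathcal B}\{\ell_B+A^{-1}|\cdot-u_B|^2\}.$$

This function lies below $\varphi$, has Hessian at least $(2/A)I$, and is within $Ar_B^2$ of $\varphi$ on each $B$. After mollifying it and subtracting a small constant, we may assume that it is smooth, with the last bound replaced by $2Ar_B^2$.

Take $\omega=\varphi-\underline\varphi$. On $B$ we have $\omega|\nabla\operatorname{div}\xi|\le C|a_B|$. With $j=J\xi$, (A.1) yields

$$\frac2A\|j\|^2\le\int\nabla^2\underline\varphi[j,j]=\|j\|_\varphi^2-\int\nabla^2\omega[j,j]\le C+C\|j\|.\qquad∎$$

**Smoothed paths.** Let $Q_s$ be a piecewise affine path in $L^2$ with finitely many vertices, and let $0<\varepsilon<1$. Choose:

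- a set $E\subset\mathcal U$, with $|E|\ge1-\varepsilon$, on which the vertices are bounded;
- a ball $\mathcal Y$ containing the $2\varepsilon$-neighborhood of all values of $1_EQ_s$;
- a smooth uniformly convex domain $\mathcal U'\subset\mathcal U$ containing all points of $\mathcal U$ at distance at least $\varepsilon$ from $\partial\mathcal U$.

On $\mathcal Y$ define

$$p_s=(1-\varepsilon)\int_{\mathcal U}\eta_\varepsilon(\cdot-1_EQ_s)\,du+\frac\varepsilon{|\mathcal Y|},\qquad p_sv_s=(1-\varepsilon)\int_E\dot Q_s\,\eta_\varepsilon(\cdot-Q_s)\,du.$$

Then $\partial_sp_s+\operatorname{div}(p_sv_s)=0$, and $\int|v_s|^2p_s\le\|\dot Q_s\|^2$ by the Cauchy–Schwarz inequality.

Let $T_s=\nabla\phi_s$ be the Brenier map from the uniform law on $\mathcal U'$ to $p_s$, and put $V_s=v_s\circ T_s$. By (F4), $\phi_s$ is a smooth potential and $T_s$ is piecewise $C^1$ in $s$. By (F3), $T_s\to Q_s^*$ in $L^2_{\rm loc}$ as $\varepsilon\to0$.

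Differentiating $\int g(T_s)du$ gives $\int\nabla g(T_s)\cdot(\dot T_s-V_s)du=0$ for every smooth $g$. For $\xi\in C_c^\infty(\mathcal U';\mathbb R^d)$, the field $J_{\phi_s}\xi$ has the form $\nabla g(T_s)$. Moreover, $\xi-J_{\phi_s}\xi$ is orthogonal in $L^2$ to the gradient field $\dot T_s$. Hence

$$\int\xi\cdot\dot T_s=\int J_{\phi_s}\xi\cdot V_s,\qquad\|V_s\|\le\|\dot Q_s\|. \tag{A.4}$$

By Lemma 2,

$$[\dot T_s]_{\mathcal B}\le C\|\dot Q_s\|\quad\text{if the balls of }\mathcal B\text{ are }A\text{-admissible for }\phi_s. \tag{A.5}$$

### A.3. Proof of Proposition 2

Fix $\Lambda$. Put $r_0=1/(2\Lambda)$ and $K=\{u\in\mathcal U:\operatorname{dist}(u,\partial\mathcal U)\ge r_0\}$. In this subsection constants depend only on $\mathcal U$ and $\Lambda$, and all domains $\mathcal U'$ contain $K$.

**Lemma 3.** *There are constants $C,A,\epsilon_0>0$ such that the following hold for every $u\in\mathcal U_\Lambda$ and every smooth potential $\varphi$.*

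(a) *For $0<\rho\le r_0$,*
$$|\nabla\varphi(u)-Q^*(u)|\le C\big(\rho+[\nabla\varphi-Q^*]_{B(u,\rho)}\big).$$

(b) *If $0<r\le r_0/4$ and $[\nabla\varphi-Q^*]_{B(u,\rho)}\le\epsilon_0\rho$ for all $\rho\in[r,r_0]$, then $B(u,r)$ is $A$-admissible for $\varphi$.*

*Proof.* Every smooth convex $f$ satisfies $|\nabla f(u)|\le C[\nabla f]_{B(u,\rho)}$. Otherwise, after scaling, there would be convex functions on the unit ball with $|\nabla f_n(0)|=1$ and $\nabla f_n\to0$ in distributions, contrary to (F2). Apply this to $f(z)=\varphi(z)-Q^*(u)\cdot z$. By (2.1) and convexity, $|Q^*-Q^*(u)|\le C\rho$ on $B(u,\rho)$. This proves (a).

Next, $\epsilon_0$ can be chosen so that, for $\rho\le r_0$,

$$[\nabla\varphi-Q^*]_{B(u,\rho)}\le\epsilon_0\rho\quad\text{implies}\quad\operatorname*{osc}_{\overline B(u,\rho/2)}(\varphi-\phi)\le\frac{\rho^2}{8\Lambda}. \tag{A.6}$$

To see this, subtract the tangent function of $\phi$ at $u$ from both functions, rescale to the unit ball, and divide by $\rho^2$. The rescaled $\phi$ is convex with values in $[0,\Lambda]$. Such functions form a compact family for local uniform convergence. A sequence of counterexamples with $\epsilon_0\to0$ would therefore contradict (F2).

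Let $b(z)=\varphi(z)-\varphi(u)-Q^*(u)\cdot(z-u)$. For $|z-u|\le r_0/2$, use (2.1) and (A.6) with $\rho=\max\{r,2|z-u|\}$ to get

$$\frac{|z-u|^2}{2\Lambda}-r^2\le b(z)\le2\Lambda|z-u|^2+r^2.$$

On the sphere $|z-u|=r_0/2$, the same computation gives $b\ge r_0^2/(8\Lambda)$. Since $b$ is convex and $b(u)=0$, this bound persists outside the sphere. As $\mathcal U$ is bounded, (b) follows with $\ell=\varphi-b-r^2$. ∎

From now on, "admissible" refers to this value of $A$.

**Lemma 4** (Stopping radius). *For a smoothed path starting at $s=0$, put*

$$\delta=\|T_0-Q^*\|_{L^2(K)}+\int\|\dot Q_s\|\,ds.$$

*Then $|T_s-Q^*|\le C(1+\delta)$ on $\mathcal U_\Lambda$. There is a constant $\delta_0>0$ such that, if $\delta\le\delta_0$, some measurable function $r:\mathcal U_\Lambda\to[0,r_0/4]$ has the following properties.*

(a) *$|T_s(u)-Q^*(u)|\le Cr(u)$ for all $s$.*

(b) *If $\rho>0$ and $r(u)\le\rho\le r_0/4$, then $B(u,\rho)$ is admissible for every $\phi_s$.*

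(c) *For each $\lambda>0$ there is a finite disjoint family $\mathcal B$ of balls $B(u,r(u))$, with radii greater than $\lambda$, such that*

$$\int_{\{r>\lambda\}}r^2du\le C\sum_{\mathcal B}r_B^2|B|\le C\Big(\|T_0-Q^*\|_{L^2(K)}+\int[\dot T_s]_{\mathcal B}\,ds\Big)^2\le C\delta^2.$$

*Proof.* Put $e(B)=\sup_s[T_s-Q^*]_B$. This is continuous in the center and radius of $B$, by continuity of translations and dilations in $L^1$. Also

$$e(B)\le[T_0-Q^*]_B+\int[\dot T_s]_B\,ds. \tag{A.7}$$

By (A.2) and (A.4), $e(B(u,\rho))\le C\delta$ for $\rho\in[r_0/4,r_0]$. Lemma 3(a) with $\rho=r_0$ gives the first assertion.

If $\delta$ is small enough, the same bound shows that

$$r(u)=\inf\{r>0:\ e(B(u,\rho))\le\epsilon_0\rho\text{ for all }\rho\in[r,r_0]\}$$

is at most $r_0/4$. Lemma 3 gives (a) and (b). By continuity, $r$ is lower semicontinuous, and $e(B(u,r(u)))=\epsilon_0r(u)$ whenever $r(u)>0$.

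Apply the Vitali covering lemma to the balls $B(u,r(u))$ with $r(u)>\lambda$. It gives a finite disjoint subfamily $\mathcal B$ such that each of these points $u$ lies in $5B$ for some $B\in\mathcal B$ with $r(u)\le2r_B$. This proves the first inequality in (c). The second follows from $r_B=e(B)/\epsilon_0$, (A.7) and Minkowski's inequality. The third follows from (b) and (A.5). ∎

We now prove Proposition 2. Rearrangements depend only on distributions, and any coupling can be realized on $\mathcal U$. We may therefore assume that $\|\widetilde Q-Q\|=W_2(\nu,\widetilde\nu)$.

Smooth the path $Q_s=(1-s)Q+s\widetilde Q$, $0\le s\le1$. If $\delta\le\delta_0$, Lemma 4(a) and (c), with $\lambda\downarrow0$, give $\|T_1-Q^*\|_{L^2(\mathcal U_\Lambda)}\le C\delta$. If $\delta>\delta_0$, the first assertion of Lemma 4 gives the same bound. Let $\varepsilon\to0$ and use (F3). ∎

### A.4. Limits of the linearized problem

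In this subsection $Q$ is nondegenerate. We consider smooth potentials $\phi_n$, on domains $\mathcal U_n$ that exhaust $\mathcal U$, whose gradients $T_n$ carry the uniform law on $\mathcal U_n$ to densities $p_n$ with

$$p_n\to p\quad\text{in }L^1(\mathbb R^d).$$

By (F3), we may assume that $\phi_n\to\phi$ locally uniformly. Write $H_n=\nabla^2\phi_n$, $J_n=J_{\phi_n}$ and $\|\cdot\|_n=\|\cdot\|_{\phi_n}$. The measures $H_n\,du$ converge to $\mathbf H$ against continuous compactly supported functions.

Part (b) of the next lemma is a version in measure of the second-order stability theorem of De Philippis and Figalli [8].

**Lemma 5.**

(a) *If $g_n\to g$ in $\nu$-measure, where $g_n$ and $g$ are Borel functions, then $g_n(T_n)\to g(Q^*)$ in measure.*

(b) *$H_n\to H$ in measure.*

(c) *Let $\xi_n$ be uniformly bounded fields that vanish outside the $r_n$-neighborhood $N_n$ of $\mathcal U_\Lambda$, where $r_n\to0$. If $\xi_n\to\xi$ weakly in $L^2$, then $H_n\xi_n\to H\xi$ in distributions.*

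*Proof.* (a) The laws of $T_n$ converge in total variation, so $g_n(T_n)-g(T_n)\to0$ in measure. By Lusin's theorem, $g$ agrees with a continuous function off a set of small $\nu$-measure. For large $n$ that set also has small probability under $p_n$. Since $T_n\to Q^*$ a.e., the claim follows.

(b) By (a) and the Jacobian equations, $\det H_n\to\det H$ in measure. Let $S$ be a compact subset of some $\mathcal U_\Lambda$ on which $H$ is continuous and positive definite. Such sets have measure arbitrarily close to one. Since $S$ is compact and $\mathbf H^s(S)=0$,

$$\limsup_n\int_S\operatorname{tr}(H^{-1}H_n)\le d|S|.$$

By Fatou's lemma, the nonnegative function $\operatorname{tr}(H^{-1}H_n)-d\det(H^{-1}H_n)^{1/d}$ therefore tends to zero in $L^1(S)$. So the arithmetic and geometric means of the eigenvalues of $H^{-1/2}H_nH^{-1/2}$ both tend to one in measure on $S$. Hence all the eigenvalues do.

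(c) By (b), $1_{N_n}H_n\to1_{\mathcal U_\Lambda}H$ in measure. By Proposition 1(1),

$$\limsup_n\int_{N_n}\operatorname{tr}H_n\le\operatorname{tr}\mathbf H(\mathcal U_\Lambda)=\int_{\mathcal U_\Lambda}\operatorname{tr}H.$$

The matrices are positive semidefinite, so Scheffé's lemma gives convergence in $L^1$. As $\xi$ vanishes outside $\mathcal U_\Lambda$, the claim follows. ∎

The next lemma shows that the projections lose no energy in the limit, however degenerate the weight $\mathbf H$ may be.

**Lemma 6.** *For $\Theta\in C_c^\infty(\mathcal U;\mathbb R^d)$, we have $\liminf_n\|J_n\Theta\|_n\ge\|\Pi\Theta\|_{\mathcal H}$.*

*Proof.* Constants in this proof may depend on $\phi$ and $\Theta$. Pass to a subsequence that attains the lower limit. By (A.2), we may assume that $j_n=J_n\Theta$ converges weakly in $L^2(\mathbb R^d)$ to a field $j$. This field vanishes outside $\mathcal U$ and satisfies $\operatorname{div}j=\operatorname{div}\Theta$ on $\mathbb R^d$.

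Translate so that $0\in\mathcal U$. For $\theta\in(1/2,1)$, choose $0<\tau<1-\theta$ so small that $\theta\overline{\mathcal U}+\overline B(0,\tau)\subset\mathcal U$ and that the smooth convex function

$$\varphi(u)=(\phi*\eta_\tau)(\theta u)$$

is within $1-\theta$ of $\phi(\theta u)$ on $\mathcal U$. Put $Sf=\eta_\tau*(f(\cdot/\theta))$. Then $S(\Theta-j)\in\mathcal Z$, so

$$\|\Pi\Theta\|_{\mathcal H}\le\|Sj\|_{\mathcal H}+\|\Theta-S\Theta\|_{\mathcal H}.$$

The last term tends to zero as $\theta\uparrow1$. Jensen's inequality and weak lower semicontinuity give

$$\|Sj\|_{\mathcal H}^2\le\theta^{d-2}\int\nabla^2\varphi[j,j]\le\theta^{d-2}\liminf_n\int\nabla^2\varphi[j_n,j_n].$$

The gradients $\nabla\phi_n(0)$ are bounded, so $\phi_n\ge\phi_n(0)-C$. By convexity, $\phi_n(\theta u)\le\phi_n(u)+C(1-\theta)$ on $\mathcal U_n$. Also $\phi_n(\theta\,\cdot)\to\phi(\theta\,\cdot)$ uniformly on $\mathcal U$. Thus, for large $n$,

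$$\omega_n=\phi_n-\varphi+(C+2)(1-\theta)$$

is nonnegative on $\mathcal U_n$. On the support of $\Theta$ it is at most $C'(1-\theta)$. By (A.1) and (A.2),

$$\int\nabla^2\varphi[j_n,j_n]\le\|j_n\|_n^2+C''(1-\theta).$$

Let $n\to\infty$ and then $\theta\uparrow1$. ∎

**Lemma 7.** *Let $\xi_n\in C_c^\infty(\mathcal U_n;\mathbb R^d)$, with $\|\xi_n\|_n+\|J_n\xi_n\|$ bounded. Suppose that $H_n\xi_n\to H\xi$ in distributions, where $\int H[\xi,\xi]du<\infty$. Then $J_n\xi_n\to\Pi\xi$ weakly in $L^2$.*

*Proof.* Let $\chi$ be a bounded field that vanishes outside some $\mathcal U_\Lambda$, and put $\chi_n=\chi1\{|H_n-H|\le1\}$. By Lemma 5(b), $H_n\chi_n\to H\chi$ in $L^2$. Since $J_n$ is self-adjoint,

$$\int J_n\xi_n\cdot H\chi=\langle\xi_n,J_n\chi_n\rangle_n+o(1). \tag{A.8}$$

Given $\gamma>0$, choose $\Theta\in C_c^\infty$ and $Z\in\mathcal Z$ with

$$\|\chi-\Theta\|_{\mathcal H}\le\gamma,\qquad\|\Theta-Z-\Pi\Theta\|_{\mathcal H}\le\gamma.$$

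Expanding the square shows that $\|\chi_n-\Theta\|_n\to\|\chi-\Theta\|_{\mathcal H}$. Since $J_nZ=0$ for large $n$, Pythagoras' theorem and Lemma 6 give

$$\limsup_n\|\Theta-Z-J_n\Theta\|_n^2\le\|\Theta-Z\|_{\mathcal H}^2-\|\Pi\Theta\|_{\mathcal H}^2\le\gamma^2.$$

Thus $\limsup_n\|J_n\chi_n-(\Theta-Z)\|_n\le2\gamma$. Likewise $\|\Pi\chi-(\Theta-Z)\|_{\mathcal H}\le2\gamma$.

By hypothesis, $\langle\xi_n,\Theta-Z\rangle_n\to\langle\xi,\Theta-Z\rangle_{\mathcal H}$. As $\gamma$ is arbitrary, (A.8) converges to

$$\langle\xi,\Pi\chi\rangle_{\mathcal H}=\int\Pi\xi\cdot H\chi\,du.$$

Hence every weak limit point of $J_n\xi_n$ equals $\Pi\xi$ a.e. ∎

### A.5. Proof of Proposition 3

*Step 1: claim 1.* Smooth the constant path $Q$ with parameters $\varepsilon_n\to0$. The resulting potentials fit Section A.4. By (F3) and Lemma 3(b), if $r_n\to0$ slowly enough, every ball $B(u,r_n)$ with $u\in\mathcal U_\Lambda$ is admissible for $\phi_n$.

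Let $\xi$ be bounded and vanish outside $\mathcal U_\Lambda$. The field $\xi_n=\xi*\eta_{r_n}$ is the average, over $w\in[0,2r_n)^d$, of

$$2^d\sum_{u\in w+2r_n\mathbb Z^d}\xi(u)\,\eta\Big(\frac{\cdot-u}{r_n}\Big).$$

Each of these is a combination $\sum a_B\xi_B$ of test fields on disjoint admissible balls. The average over $w$ of $\sum a_B^2|B|$ is at most $C\|\xi\|^2$. Lemma 2 therefore gives $\|\xi_n\|_n+\|J_n\xi_n\|\le C\|\xi\|$.

By Lemmas 5(c) and 7, $J_n\xi_n\to\Pi\xi$ weakly in $L^2$. It follows that

$$\|\Pi\xi\|\le C\|\xi\|,\qquad\int(\Pi\xi-\xi)\cdot\nabla g\,du=0\quad\text{for all }g\in C^\infty(\mathbb R^d). \tag{A.9}$$

Since $H$ is bounded on $\mathcal U_\Lambda$, both statements extend by density to $\xi\in L^2(\mathcal U_\Lambda)$. The Riesz theorem now defines $D_h$, and (2.3) follows from the self-adjointness of $\Pi$.

*Step 2: choice of path.* By linearity of $D_h$, it suffices to treat $t_n\downarrow0$ and $h_n\to h$. Put

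$$\Delta_n=\frac{(Q+t_nh_n)^*-Q^*}{t_n},\qquad D=1_{\mathcal U_\Lambda}D_h.$$

Fix $\gamma>0$ and a finitely valued field $h'$ with $\|h-h'\|<\gamma$. Consider the path whose first leg is $Q+sh'$, $0\le s\le t_n$, and whose second leg is the segment from $Q+t_nh'$ to $Q+t_nh_n$. For large $n$, the second leg has length at most $\gamma t_n$.

Smooth this path, with $\varepsilon_n\to0$ so fast that the two endpoint maps are within $t_n^2$ of $Q^*$ and $(Q+t_nh_n)^*$ in $L^2(K)$. Denote the resulting objects by $T_{n,s}$, $V_{n,s}$ and so on, and the stopping radius by $r_n(u)$. Lemma 4 gives

$$\limsup_n\,t_n^{-2}\int_{\mathcal U_\Lambda}r_n^2\,du\le C(\|h\|+2\gamma)^2. \tag{A.10}$$

Let $c_1,\dots,c_m$ be the values of $h'$. Let $q_l$ be the density of the image under $Q$ of Lebesgue measure on $\{h'=c_l\}$. Before smoothing, the density and flux along the first leg are

$$\sum_lq_l(\cdot-sc_l)\qquad\text{and}\qquad\sum_lc_lq_l(\cdot-sc_l).$$

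Translation and mollification are continuous in $L^1$, and the other smoothing operations change at most $2\varepsilon_n$ of the mass. Hence, for any $s_n\in(0,t_n)$,

$$p_{n,s_n}\to p,\qquad p_{n,s_n}v_{n,s_n}\to\sum_lc_lq_l\qquad\text{in }L^1.$$

So Section A.4 applies to $\phi_{n,s_n}$. The velocities are bounded by $\max_l|c_l|$, and Lemma 5(a) gives

$$V_{n,s_n}\to\overline{h'}\quad\text{strongly in }L^2. \tag{A.11}$$

*Step 3: weak convergence at scale $t_n$.* Fix $L\ge1$. Let $\mathcal B_n$ be any disjoint family of balls of radius $Lt_n$, centered at points of $\mathcal U_\Lambda$ where $r_n\le Lt_n$. For large $n$, these balls are admissible along the whole path. We claim that

$$\sup_{0<s<t_n}\ \sum_{B\in\mathcal B_n}|B|\,[\dot T_{n,s}-1_{\mathcal U_\Lambda}D_{h'}]_B\to0. \tag{A.12}$$

Take any $s_n\in(0,t_n)$ and any sums $\xi_n=\sum_{\mathcal B_n}\xi_B$ of test fields. Then $|\xi_n|\le1$. Along a subsequence, $\xi_n$ converges weakly to a field $\xi$ that vanishes outside $\mathcal U_\Lambda$. Lemmas 2, 5(c) and 7 give $J_n\xi_n\to\Pi\xi$ weakly. By (A.4) and (A.11),

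$$\int\xi_n\cdot\dot T_{n,s_n}\to\int\Pi\xi\cdot\overline{h'}=\int\xi\cdot D_{h'}=\lim_n\int\xi_n\cdot1_{\mathcal U_\Lambda}D_{h'}.$$

This proves (A.12).

Integrate (A.12) over the first leg, and use (A.5) and the Cauchy–Schwarz inequality on the second. Since $\|D_h-D_{h'}\|_{L^2(\mathcal U_\Lambda)}\le C\gamma$, we obtain

$$\limsup_n\sum_{B\in\mathcal B_n}|B|\,[\Delta_n-D]_B\le C\gamma. \tag{A.13}$$

For $\alpha>0$, let $E_n=\{u\in\mathcal U_\Lambda:[\Delta_n-D]_{B(u,Lt_n)}>\alpha\}$. Take $\mathcal B_n$ to be a maximal disjoint family with centers in $E_n\cap\{r_n\le Lt_n\}$. The doubled balls cover that set. By (A.10) and (A.13),

$$\limsup_n|E_n|\le\frac{C(\|h\|+2\gamma)^2}{L^2}+\frac{C\gamma}\alpha.$$

The set $E_n$ does not depend on $\gamma$. Hence $\limsup_n|E_n|\le C\|h\|^2/L^2$ for every $\alpha>0$.

For fixed $L_0\le L$ we have $[f]_{B(u,L_0t_n)}\le(L/L_0)^{d+2}[f]_{B(u,Lt_n)}$. Since $\alpha$ is arbitrary, letting $L\to\infty$ gives

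$$[\Delta_n-D]_{B(u,L_0t_n)}\to0\quad\text{in measure on }\mathcal U_\Lambda,\text{ for every }L_0. \tag{A.14}$$

*Step 4: convergence in measure.* Every subsequence has a further subsequence along which (A.14) holds a.e. for all integers $L_0$. Let $\Phi_n$ be the potential of $(Q+t_nh_n)^*$. Fix a point $u$ at which this convergence holds, $\phi$ has a second-order expansion, $D$ has a Lebesgue point, and every $\Phi_n$ is differentiable. Almost every point of $\mathcal U_\Lambda$ qualifies.

The convex functions

$$f_n(z)=t_n^{-2}\{\Phi_n(u+t_nz)-\Phi_n(u)-t_nQ^*(u)\cdot z\}$$

have gradients

$$\nabla f_n(z)=\Delta_n(u+t_nz)+\frac{Q^*(u+t_nz)-Q^*(u)}{t_n}.$$

These converge in distributions on $\mathbb R^d$ to $D_h(u)+H(u)z$. By (F2),

$$f_n(z)\to D_h(u)\cdot z+\tfrac12H(u)[z,z]\quad\text{locally uniformly}, \tag{A.15}$$

and $\Delta_n(u)=\nabla f_n(0)\to D_h(u)$. Thus $\Delta_n\to D_h$ in measure on $\mathcal U_\Lambda$. By Proposition 1(2), the same holds on $\mathcal U$.

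*Step 5: uniform integrability.* It remains to show that $\int_{S_n}|\Delta_n|^2\to0$ whenever $S_n\subset\mathcal U_\Lambda$ and $|S_n|\to0$. Choose $L_n\to\infty$ with $L_n^2|S_n|\to0$. Let $\mathcal B_n$ be the family of Lemma 4(c) for $\lambda=L_nt_n$. That lemma gives $\sum_{\mathcal B_n}|B|=O(L_n^{-2})$.

Take any $s_n\in(0,t_n)$ and any fields $\xi_n$ of the form (A.3) on $\mathcal B_n$. By Lemma 2,

$$\int|H_n\xi_n|\le C\sum|a_B||B|\to0.$$

Lemma 7 then gives $J_n\xi_n\to0$ weakly. By (A.4) and (A.11), $\sup_{0<s<t_n}[\dot T_{n,s}]_{\mathcal B_n}\to0$. By (A.5), the second leg contributes at most $C\gamma t_n$ to $\int[\dot T_{n,s}]_{\mathcal B_n}ds$. Lemma 4(a) and (c) now yield

$$\limsup_n\int_{S_n}|\Delta_n|^2\le C\limsup_n\Big(L_n^2|S_n|+t_n^{-2}\int_{\{r_n>L_nt_n\}}r_n^2\Big)\le C\gamma^2.$$

Since $\gamma$ is arbitrary, the convergence holds in $L^2(\mathcal U_\Lambda)$. ∎

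### A.6. Proof of Corollary 1

Nondegeneracy gives $F_Q(Q^*(u))=u$ a.e., so $\bar h=h$. If $h$ is a gradient, it is an $L^2$ limit of gradients of functions in $C^\infty(\mathbb R^d)$, because $\mathcal U$ is bounded and convex. Then (2.2) and (A.9) give $D_h=h$.

For the second claim, put $\chi=H^{-1}h\in\mathcal H$. By (2.3),

$$\int H^{-1}[D_h,D_h]du\le\|\Pi\chi\|_{\mathcal H}^2\le\|\chi\|_{\mathcal H}^2=\int H^{-1}[h,h]du.$$

Equality forces $\chi\perp\mathcal Z$, that is, $\int h\cdot Z\,du=0$ for all $Z\in\mathcal Z$. By de Rham's theorem, $h$ is then a gradient. ∎

### A.7. Proof of Propositions 4 and 5

In $L^2(\mathcal U_\Lambda)$, Proposition 4 follows from Proposition 3 by the functional delta method and its bootstrap version [22, Theorems 20.8 and 23.9]. Setting a field to zero outside $\mathcal U_\Lambda$ moves it by at most $|\mathcal U\setminus\mathcal U_\Lambda|$ in the metric of $L^0$. Letting $\Lambda\to\infty$ gives the statements in $L^0$.

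For Proposition 5, return to Step 4 and put $y=Q^*(u)$. For a.e. $u$, all the rank maps are defined at $y$, and $F_Q(y)=u$. The point $(F_{Q+t_nh_n}(y)-u)/t_n$ minimizes the lower semicontinuous extension of $f_n$ to the closure of its domain. By convexity and (A.15), it converges to the unique minimizer $-H(u)^{-1}D_h(u)$ of the limit. Since $Q^*(U)\sim\nu$, this proves convergence in $\nu$-measure. The limit law follows from the extended continuous mapping theorem [22, Theorem 18.11]. ∎
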